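# Price Halving and Item Withholding: Nearly Tight Revenue Guarantees for Item Pricing with Subadditive Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts one fixed price per good and may withhold part of her stock. Buyers then arrive one at a time and take their favourite bundles from what remains. We ask what fraction of the optimal social welfare she can collect as revenue.

For subadditive buyers with known valuations and $M$ units for sale, we show that some pricing loses a factor of only $O(\log M\cdot\log\log\log M)$ in every arrival order. We also show that a loss of
$$\Omega\left(\log M\cdot\frac{\log\log\log M}{\log\log\log\log M}\right)$$
can be unavoidable, even with two buyers who arrive in a known order. The previous bounds for subadditive buyers were $2^{O(\sqrt{\log M\log\log M})}$ and $\Omega(\log M)$, with $O(\log^2M)$ known for the XoS subclass.

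Our prices can be computed with polynomially many demand and value queries when the possible arrival orders form a list of polynomial size. For independent random valuations, the same upper bound holds against the benchmark $z\cdot\Pr[OPT\ge z]$, for every $z$.

## 1 Introduction

Putting a price tag on each good is the most familiar way to sell. We study its plainest form: prices are static and anonymous, supply is limited, and buyers arrive in sequence. Our benchmark is the optimal social welfare $OPT$, which bounds the revenue of every individually rational mechanism. The worst-case ratio between $OPT$ and the revenue of the best item pricing measures what a seller gives up by using price tags.

**What was known.** Let $M$ be the total number of units. For one buyer the ratio is $\Theta(\log M)$ [5]. Several buyers make the problem much harder, because an early buyer may pay very little for a few goods whose absence ruins a later sale.

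For subadditive buyers, Balcan, Blum and Mansour [5] obtained the ratio $2^{O(\sqrt{\log M\log\log M})}$ with one random price. Chakraborty, Huang and Khanna [8] showed that a common price on all goods can lose $2^{\Omega(\sqrt{\log M})}$ even when valuations are known. Anshelevich and Sekar [2] then proved an $O(\log^2M)$ bound for known XoS valuations, using different prices for different goods. They asked whether this extends to subadditive buyers at the cost of another logarithm, and whether it extends to Bayesian settings. To our knowledge, no lower bound above the single-buyer $\Omega(\log M)$ has been published.

### 1.1 Summary of Contributions

Write $\lambda=\log\log\log M$.

> **Main Result.** For subadditive buyers with known valuations, the worst-case ratio between optimal welfare and the revenue guaranteed by the best static item pricing is $O(\lambda\log M)$ and $\Omega(\lambda\log M/\log\lambda)$.

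| Known valuations | Previous results | This paper |
|---|---|---|
| XoS, upper bound | $O(\log^2M)$ [2] | $O(\lambda\log M)$ |
| Subadditive, upper bound | $2^{O(\sqrt{\log M\log\log M})}$ [5] | $O(\lambda\log M)$ |
| Subadditive, lower bound | $\Omega(\log M)$ [5] | $\Omega(\lambda\log M/\log\lambda)$ |

**The upper bound** (Theorems 4.1 and 4.4) comes from a sequence of simulated sales in which prices are halved and every unit already sold is withheld. Given a target welfare level, the algorithm looks only at sales counts. It also works for independent random valuations, with arbitrary correlation across goods (Theorem 4.5). As in [2], it is efficient for listed or sampled arrival orders, and gives an existence result when every order is possible.

**The lower bound** (Theorem 5.1) shows that the single-buyer ratio $\Theta(\log M)$ does not extend to subadditive markets. It holds for two buyers in a known order, and for polylogarithmically many buyers in uniformly random order. The two bounds differ by a factor $O(\log\lambda)$, which we do not close.

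### 1.2 Related Work

The closest work is [2], whose model we adopt. The algorithms of [5, 8] do not need to know the valuations, and [8] obtains $O(\log^2M)$ for subadditive buyers by changing prices between arrivals. Bayesian revenue guarantees for subadditive buyers are known with entry fees or personalized prices, against other benchmarks [7, 9, 12]. For the welfare objective, static prices give a constant approximation for XoS buyers [14] and a doubly logarithmic one for subadditive buyers [12].

We borrow several ideas:

- Charging a single buyer's utility to revenue at geometrically spaced prices appears in [5, 10].
- Simultaneous binary search on the prices of all goods is due to Assadi, Kesselheim and Singla [4].
- Doubly exponential scales were used by Dütting, Kesselheim and Lucier [12].
- Splitting goods by comparing two independent score vectors follows Feldman, Fu, Gravin and Lucier [13] and Correa and Cristi [11].
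- Our outer loop is the multiplicative weights method [3].

The lower bound uses set-cover valuations, a standard source of hard subadditive examples [6]. It also uses digraphs of large girth in which every small set is dominated. Anbalagan et al. [1] proved that these exist. We need a size bound, so Appendix A constructs them directly.

## 2 Model and Preliminaries

There is a set $\mathcal I$ of $m$ goods. Good $i$ has $k_i\ge1$ copies, and $M=\sum_ik_i$. Each of $N$ buyers takes at most one copy of each good. Buyer $j$ has a monotone valuation $v_j:2^{\mathcal I}\to\mathbb R_{\ge0}$ with $v_j(\emptyset)=0$. Valuations are *subadditive*: $v_j(S\cup T)\le v_j(S)+v_j(T)$. This class contains the XoS valuations, which are maxima of additive functions.

Valuations are drawn independently across buyers. Known valuations are the special case of point masses. The random variable $OPT$ is the largest welfare $\sum_jv_j(S_j)$ of an allocation that respects the supplies. We write $p(S)=\sum_{i\in S}p_i$, and $\log$ has base 2.

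### 2.1 The Pricing Mechanism

A *pricing* $(p,q)$ offers $q_i\in\{0,\dots,k_i\}$ copies of good $i$ at price $p_i\ge0$. Each arriving buyer purchases a bundle $S$ of goods still in stock that maximizes $v_j(S)-p(S)$.

An *arrival rule* specifies, for each pricing, who arrives next and how ties are broken. It may be random, and it may use everything about the buyers who have arrived. It may not use the realized valuation of a buyer who has not yet arrived. For known valuations this is no restriction.

A *trial* of $(p,q)$ is one simulated run under the arrival rule, with fresh valuations. We record the number $s_i$ of copies sold of each good. The trial's revenue is $\sum_ip_is_i$.

### 2.2 Charging Surplus to Revenue

Fix a target $z>0$. Call a valuation $v$ *light* if $v(\{i\})\le z$ for all $i$. For $A\subseteq\mathcal I$, define
$$u(v,p,A)=\max_{S\subseteq A}\,\big(v(S)-p(S)\big),\qquad U_j(p,A)=\mathbb E\big[\mathbf 1\{v_j\text{ light}\}\,u(v_j,p,A)\big],$$
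and let $U=\sum_jU_j$. These are nonnegative deterministic functions, monotone in $A$. By subadditivity, $U(p,A)=0$ when every price is at least $z$.

**Claim 2.1.** *In a trial of $(p,q)$, let $A=\{i:q_i>0\}$ and $A'=\{i:q_i>s_i\}$. Then*
$$\mathbb E\,U(p,A')\le U(2p,A)+\mathbb E\sum_ip_is_i .$$

*Proof.* Let $A_j$ be the set of goods in stock when buyer $j$ arrives, and let $S_j$ be her purchase. Then $A'\subseteq A_j\subseteq A$. Nothing before her arrival depends on $v_j$, so $A_j$ is independent of $v_j$. Hence
$$\mathbb E\,U_j(p,A')\le\mathbb E\,U_j(p,A_j)=\mathbb E\big[\mathbf 1\{v_j\text{ light}\}\,(v_j(S_j)-p(S_j))\big].$$
Now use $v_j(S_j)-p(S_j)\le u(v_j,2p,A)+p(S_j)$ and sum over $j$. ∎

## 3 Price Halving with Item Withholding

A single buyer's utilities at successive price scales telescope. With several buyers this fails, because the goods she finds at one scale are unrelated to those she finds at the next. Withholding everything sold at higher prices makes these sets nested.

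> **Descend$(p)$**, with an integer parameter $L$
> 1. Set $q_i=k_i$ for all $i$.
> 2. For $t=L-1,\dots,0$: run a trial of $(2^tp,q)$, then replace $q$ by $q-s$.
> 3. Return the set $X=\{i:q_i=0\}$ of exhausted goods.

**Lemma 3.1.** *Suppose $2^Lp_i\ge z$ for all $i$. If $R$ is the total revenue of the trials in Descend$(p)$, then*
$$\sum_{i\in X}k_ip_i\le R\qquad\text{and}\qquad\mathbb E\,U(p,\mathcal I\setminus X)\le\mathbb E R .$$

*Proof.* Every copy of a good $i\in X$ was sold at a price of at least $p_i$. This gives the first inequality.

Let $A_t$ be the set of goods in stock after the trial at prices $2^tp$, let $R_t$ be that trial's revenue, and put $A_L=\mathcal I$. Applying Claim 2.1 conditionally on the earlier trials gives
$$\mathbb E\,U(2^tp,A_t)\le\mathbb E\,U(2^{t+1}p,A_{t+1})+\mathbb ER_t .$$
Sum over $t$, using $U(2^Lp,\mathcal I)=0$ and $A_0=\mathcal I\setminus X$. ∎

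## 4 Revenue Maximization for Subadditive Buyers

**Challenges and techniques.** Suppose that all trials earn little. Lemma 3.1 then says that the exhausted goods have small total price, and that the other goods are not worth much more than their prices. We would like to conclude that $OPT$ is small.

Binary search can find, for every good, a price at which it is exhausted and a nearby higher price at which it survives. Each round of the search costs one descent. To keep the number of rounds triply logarithmic, we search a ladder of multipliers in which each rung is the square of the previous one. This ladder is too coarse for a single search, but the loss from squaring cancels when we compare two independent searches.

### 4.1 The Algorithm

Set
$$B=\frac z{180},\qquad \Gamma=180M,\qquad L=\lceil\log\Gamma\rceil,\qquad r=\lceil\log\log\log\Gamma\rceil .$$
For $0\le h\le2^r$, let $g_h=\min\{2^{2^h},\Gamma\}$. Then $g_0=2$, $g_{h+1}\le g_h^2$ and $g_{2^r}=\Gamma$.

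> **Search$(x)$**, for a probability vector $x$ on $\mathcal I$
> 1. For each good, set $y_i=B(x_i/k_i+1/M)$, $lo_i=0$ and $hi_i=2^r$.
> 2. For $t=1,\dots,r$:
>    - Set $mid_i=(lo_i+hi_i)/2$ and $p^t_i=g_{mid_i}\,y_i$.
>    - Compute $X^t=\text{Descend}(p^t)$.
>    - Set $lo_i=mid_i$ for $i\in X^t$, and $hi_i=mid_i$ for $i\notin X^t$.
> 3. Return the multipliers $G_i=g_{lo_i}$.

> **Core algorithm**
> 1. For $\tau=1,\dots,\Gamma L$: let $x^\tau_i$ be proportional to $\prod_{\tau'<\tau}(1+G^{\tau'}_i/\Gamma)$, and compute $G^\tau=\text{Search}(x^\tau)$.
> 2. With probability $1/2$, output the pricing of a uniformly random trial from Step 1. Otherwise, offer the whole supply at the flat price $z$.

We have $\sum_ik_iy_i=2B$ and $y_i\ge z/\Gamma$. In particular, Lemma 3.1 applies to every descent.

**Theorem 4.1.** *For independent subadditive buyers, any arrival rule and any $z>0$, the output of the core algorithm has expected revenue at least*
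$$\frac{z\cdot\Pr[OPT\ge z]}{360\,rL}$$
*under that rule. Here $rL=O(\log M\cdot\log\log\log M)$.*

#### Proof of Theorem 4.1

We first describe what one search certifies. We then show that the outer loop keeps every multiplier small on average. Finally, we combine two searches.

**Lemma 4.2.** *Let $R$ be the total revenue of the $rL$ trials in one search. Then:*

(a) $\sum_ik_iy_iG_i\le4B+R$.

(b) *Every light valuation $v$ and every $S\subseteq\mathcal I$ satisfy*
$$v(S)\le\sum_{t=1}^ru(v,p^t,\mathcal I\setminus X^t)+\sum_{i\in S}y_iG_i^2 .$$

(c) $\mathbb E\sum_{t=1}^rU(p^t,\mathcal I\setminus X^t)\le\mathbb ER$.

*Proof.* (a) Goods that end with $lo_i=0$ have $G_i=2$, so together they contribute at most $4B$. Any other good lies in $X^t$ for the round $t$ that last changed $lo_i$, and then $p^t_i=y_iG_i$. By Lemma 3.1, these goods contribute at most $R$.

(b) At the end $hi_i=lo_i+1$, so $g_{hi_i}\le G_i^2$. Let $S^t$ consist of the goods of $S$ whose $hi_i$ last changed in round $t$. Then $S^t\cap X^t=\emptyset$, and $p^t_i\le y_iG_i^2$ for $i\in S^t$. Therefore
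$$v(S^t)\le u(v,p^t,\mathcal I\setminus X^t)+\sum_{i\in S^t}y_iG_i^2 .$$
If $hi_i$ never changed, then $v(\{i\})\le z\le\Gamma y_i\le y_iG_i^2$. Subadditivity gives (b).

(c) Apply Lemma 3.1 to each round, conditionally on the earlier rounds. ∎

Run the core algorithm and select one of its $\Gamma L$ searches uniformly at random. Let $x,y,G,p^t,X^t,R$ refer to this search, and put $\sigma=\mathbb ER$. The pricing of a uniformly random trial then has expected revenue $\sigma/(rL)$.

**Lemma 4.3.** *If $\sigma\le B$, then $\mathbb E\sum_ik_iy_iG_i\le5B$, and $\mathbb EG_i\le9$ for every good $i$.*

*Proof.* The first bound follows from Lemma 4.2(a). Since $Bx_i\le k_iy_i$, it implies $\mathbb E\langle x,G\rangle\le5$.

The sum of the unnormalized weights starts at $m$, and search $\tau$ multiplies it by $1+\langle x^\tau,G^\tau\rangle/\Gamma$. We have $2^a\le1+a\le e^a$ for $a\in[0,1]$, so every execution satisfies
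$$2^{\sum_\tau G_i^\tau/\Gamma}\le\prod_\tau(1+G_i^\tau/\Gamma)\le m\exp\Big(\sum_\tau\langle x^\tau,G^\tau\rangle/\Gamma\Big).$$
Take logarithms, divide by $L\ge\log m$, and take expectations. This gives $\mathbb EG_i\le1+5/\ln2<9$. ∎

**Completing the proof.** Draw a fresh profile of valuations. Let $\mathcal E$ be the event that all of them are light and $OPT\ge z$. We claim that
$$\sigma\ge z\Pr[\mathcal E]/180. \tag{1}$$
This is immediate if $\sigma>B$, so assume $\sigma\le B$.

Select a second search in the same way from an independent execution, and mark its variables with primes. Let $F=\{i:G_i\le G_i'\}$ and
$$C=\sum_{i\in F}k_iy_iG_i^2+\sum_{i\notin F}k_iy_i'(G_i')^2 .$$
Given the first search, Markov's inequality bounds $\Pr[G'_i\ge G_i]$ by $9/G_i$. The first sum therefore has expectation at most $9\,\mathbb E\sum_ik_iy_iG_i\le45B$. The same bound holds for the second sum, so $\mathbb EC\le90B=z/2$.

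On $\mathcal E$, take an optimal allocation $(O_j)$. Apply Lemma 4.2(b) to $O_j\cap F$ with the first search, and to $O_j\setminus F$ with the second. Good $i$ lies in at most $k_i$ bundles, so subadditivity gives
$$z\le OPT\le C+\sum_j\sum_t\Big(u(v_j,p^t,\mathcal I\setminus X^t)+u(v_j,p'^{\,t},\mathcal I\setminus X'^{\,t})\Big).$$
Multiply by the indicator of $\mathcal E$ and take expectations. The fresh profile is independent of both searches, so Lemma 4.2(c) yields
$$z\Pr[\mathcal E]\le\tfrac z2\Pr[\mathcal E]+2\sigma .$$
This proves (1).

If some valuation is not light, the flat price $z$ sells at least one unit. Indeed, that buyer values some good above $z$, so either the good has sold out or she buys something. The flat price thus earns at least $z(\Pr[OPT\ge z]-\Pr[\mathcal E])$ in expectation. Averaging this with $\sigma/(rL)$ proves the theorem. ∎

### 4.2 Applying the Algorithm

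#### 4.2.1 Adversarial Arrival

**Theorem 4.4.** *Suppose the valuations are subadditive and known.*

(a) *Some pricing earns at least $OPT/(360rL)$ for every arrival order and every way of breaking ties.*

(b) *Given value and demand oracles and a list $\Pi$ of orders, one can find in time polynomial in $N$, $M$ and $|\Pi|$ a pricing that earns at least $OPT/(720rL)$ for every order in $\Pi$. Here buyers break ties as their deterministic demand oracles do.*

*Proof.* We may assume $OPT>0$.

(a) Take $z=OPT$. For each pricing, let the arrival rule choose the order and tie-breaking that minimize revenue. Some possible output attains at least the expectation in Theorem 4.1.

(b) Let the rule choose the worst order in $\Pi$. A trial then takes $N|\Pi|$ demand queries, and the algorithm runs $\Gamma rL^2$ trials. Put $v^*=\max_{i,j}v_j(\{i\})$, so that $v^*\le OPT\le Mv^*$. Run the algorithm for each $z=2^tv^*$ with $0\le t\le\log M$, and return the best of all its possible outputs. One of these targets lies in $(OPT/2,OPT]$. ∎

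#### 4.2.2 Random Orders and Random Valuations

**Theorem 4.5.** *Suppose the valuations are subadditive and independent, and let $z>0$.*

(a) *Some fixed pricing earns at least $z\Pr[OPT\ge z]/(360rL)$ in expectation under every arrival rule.*

(b) *Suppose the order is drawn from a distribution independently of the valuations. Given $z$ and samples of orders and valuations, a random pricing with this expected revenue can be found in time polynomial in $N$ and $M$. Sampled valuations are accessed by demand oracles, which also determine tie-breaking.*

*Proof.* Part (b) is Theorem 4.1, with trials simulated from the samples.

For (a), each trial has finitely many possible sales vectors. The possible outputs therefore lie in a finite set that does not depend on the arrival rule. For each pricing in this set, use a rule whose expected revenue is within $\varepsilon$ of the infimum. Apply Theorem 4.1 and let $\varepsilon\to0$. ∎

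In particular, static prices approximate the median of $OPT$. Its mean cannot be approximated in general, as one buyer with an equal-revenue distribution for one good shows.

## 5 A Superlogarithmic Lower Bound

In this section every good has one copy, so $M=m$. We represent withholding by an infinite price.

**Theorem 5.1.** *For all sufficiently large $m$, let $\lambda=\log\log\log m$, $\kappa=\lfloor\lambda/(5\log\lambda)\rfloor$ and $K=\frac\kappa2\ln m$. There are markets with $m$ goods, known subadditive valuations and $OPT\ge K$ in which, however ties are broken:*

(a) *there are two buyers in a fixed order, and every pricing earns at most $2$;*

(b) *there are $\lceil K\rceil+1$ buyers in uniformly random order, and every pricing earns at most $4$ in expectation.*

The markets contain a *main buyer* and one or more *blockers* of very small value. The proof has three steps.

1. We arrange the goods in a tree and define the blocker.
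2. We show that no $\kappa$ affordable sets that the blocker leaves behind come close to covering all goods, even if they arise from $\kappa$ different pricings.
3. We give the main buyer a set-cover valuation built from these sets.

### 5.1 The Goods and the Blocker

We need the following combinatorial lemma, proved in Appendix A.

**Lemma 5.2.** *Let $n\ge5$ and $\kappa\ge1$ be integers, and let $|\Omega|=n^{46\kappa}$. There is a finite digraph, whose vertices we call labels, and for each label $a$ a partition $\mathcal P_a$ of $\Omega$ into $n^5$ equal cells, such that:*

1. *There is no closed directed walk of length $1,\dots,\kappa$.*
2. *For every set $E$ of at most $2n^{10}$ labels, some label $a$ has $b\to a$ for all $b\in E$.*
3. *For every $f:\Omega\to[0,1]$, at most $2n^9$ labels have a cell on which the average of $f$ is more than $n^{-2}$ below its average on $\Omega$.*

**Parameters.** Put
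$$H=\lceil K\rceil,\quad \varepsilon=(8\kappa)^{-\kappa-1},\quad \ell=\kappa!/\varepsilon,\quad n_0=\lceil\log^3m\rceil,\quad n_j=n_{j-1}^{47\kappa}.$$
For large $m$ we have $\log\ell\le(2\kappa+1)\log(8\kappa)\le\lambda/2$, so $\ell\le\sqrt{\log\log m}$. It follows that $\log n_\ell=(47\kappa)^\ell\log n_0=o(\log m)$. We may therefore assume
$$\kappa\ge3,\qquad n_0\ge2\ell HK\ge1/\varepsilon,\qquad n_\ell\le m^{1/4}. \tag{2}$$

**The tree.** For $1\le j\le\ell$, apply Lemma 5.2 with $n=n_{j-1}$. This gives a set $\Omega_j$, together with the labels and partitions of *level $j$*.

The nodes of depth $j$ are the elements of $\Omega_1\times\dots\times\Omega_j$. By induction there are at most $n_j$ of them. A node $c$ of depth $j-1$ has children $cx$, for $x\in\Omega_j$.

Attach $\lfloor m/n_\ell\rfloor$ goods to each node of depth $\ell$, and call the set of these goods $\mathcal I$. Any further goods needed to reach $m$ are worthless to everyone, and we ignore them.

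For $S\subseteq\mathcal I$, let $d_S(c)$ be the fraction of the goods below $c$ that lie in $S$. For $c$ of depth $j-1$ and a cell $Z\subseteq\Omega_j$, let $d_S(c,Z)$ be the average of $d_S(cx)$ over $x\in Z$. Averaging $d_S(c,Z)$ over the cells of any one partition gives $d_S(c)$.

**The blocker.** For a label $a$ of level $j$, define
$$\mathrm{keep}_a(S)=\operatorname*{avg}_c\ \min_{b\not\to a}\ \min_{Z\in\mathcal P_b}d_S(c,Z),\qquad \mathrm{grab}_a(S)=\operatorname*{avg}_c\ \max_{Z\in\mathcal P_a}d_S(c,Z).$$
Here $c$ ranges over the nodes of depth $j-1$, and $b$ over the labels of level $j$ with no arc to $a$. The label $a$ itself is one of these. Set
$$\varphi_j(S)=\max_a\big(\mathrm{keep}_a(S)+n_{j-1}^{-2}\,\mathrm{grab}_a(S)\big),\qquad \varphi=\frac1{2\ell}\sum_{j=1}^\ell\varphi_j .$$
The function $\varphi$ is monotone and takes values in $[0,1]$.

The blocker's valuation is $v_1(S)=(1+\varphi(S))/H$ for $S\ne\emptyset$, with $v_1(\emptyset)=0$. It is subadditive because every nonempty set has value in $[1/H,2/H]$.

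Call $S$ **residual** if there are prices $p$ and a bundle $T$ maximizing $v_1(T)-p(T)$ such that $S\cap T=\emptyset$ and $p(S)\le K$. We call $(p,T)$ a *witness* for $S$. The empty set is residual, and so is every subset of a residual set.

### 5.2 A Few Residual Sets Cannot Cover the Goods

**Lemma 5.3.** *Let $S$ be residual with witness $(p,T)$. Fix a level $j$, put $n=n_{j-1}$, and let $a$ attain the maximum in $\varphi_j(T)$. For every node $c$ of depth $j-1$:*

(a) *If $b\not\to a$ and $Z\in\mathcal P_b$, then $d_T(c,Z)\ge d_T(c)-2/n$.*

(b) *Some $Z\in\mathcal P_a$ has $d_T(c,Z)\ge d_T(c)+d_S(c)-1/n$.*

*Proof.* (a) Call a label $b$ *exceptional* if $d_T(c',Z)<d_T(c')-n^{-2}$ for some node $c'$ of depth $j-1$ and some $Z\in\mathcal P_b$. There are at most $n$ such nodes. By property 3, at most $2n^{10}$ labels are exceptional.

By property 2, some label $a^*$ receives an arc from every exceptional label. Hence
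$$\mathrm{keep}_{a^*}(T)\ge\operatorname*{avg}_{c'}d_T(c')-n^{-2}.$$
Since $a$ is a maximizer and $0\le\mathrm{grab}\le1$,
$$\mathrm{keep}_a(T)\ge\operatorname*{avg}_{c'}d_T(c')-2n^{-2}.$$
The term of $\mathrm{keep}_a(T)$ at any node $c'$ is at most $d_T(c')$. So no single term falls short by more than $n\cdot2n^{-2}$.

(b) The blocker does not gain by enlarging $T$. Thus every $Y$ disjoint from $T$ satisfies
$$\varphi(T\cup Y)-\varphi(T)\le H\,p(Y).$$
This also holds when $T=\emptyset$, since the constant term of $v_1$ only increases her gain.

Let $\mu=\max_{Z\in\mathcal P_a}d_T(c,Z)$. For $Z\in\mathcal P_a$, let $S_Z$ be the part of $S$ below the children $cx$ with $x\in Z$. Adding $S_Z$ to $T$ raises the term of $\mathrm{grab}_a$ at $c$ by at least $d_T(c,Z)+d_S(c,Z)-\mu$, and lowers no term of $\varphi$. Therefore
$$\frac{d_T(c,Z)+d_S(c,Z)-\mu}{2\ell n^3}\le H\,p(S_Z).$$
The sets $S_Z$ are disjoint and $p(S)\le K$. Averaging over the $n^5$ cells and using (2) gives
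$$d_T(c)+d_S(c)-\mu\le\frac{2\ell HK}{n^2}\le\frac1n. \qquad∎$$

Part (b) lets us move to a cell where the blocker's bundle is denser. Such a move might undo the progress made for another pricing. Part (a), together with the absence of short cycles, orders the pricings so that a move can substantially harm only the later ones.

**Lemma 5.4.** *Any $\kappa$ residual sets leave at least $\frac12\lfloor m/n_\ell\rfloor$ goods of $\mathcal I$ uncovered.*

*Proof.* Let $S_1,\dots,S_\kappa$ have witnesses $(p_t,T_t)$. If the lemma fails, they cover at least half the goods below every node. Then $\sum_td_{S_t}(c)\ge1/2$ at every node $c$.

For each level $j$, choose a label $a_{j,t}$ attaining $\varphi_j(T_t)$. By property 1, the relation $a_{j,s}\to a_{j,t}$ is acyclic on $\{1,\dots,\kappa\}$, so it extends to a linear order. The same order occurs on a set $J$ of at least $\ell/\kappa!=1/\varepsilon$ levels. After renumbering,
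$$a_{j,t}\not\to a_{j,s}\qquad\text{whenever }j\in J\text{ and }s<t. \tag{3}$$

Let $w_t=(8\kappa)^{-t}$, and define the potential
$$\Psi(c)=\sum_{t=1}^\kappa w_t\,d_{T_t}(c).$$
The weights satisfy $\sum_tw_t\le1/2$ and $\sum_{s>t}w_s\le w_t/(4\kappa)$. In particular, $0\le\Psi\le1/2$.

We walk down from the root. Suppose we are at a node $c$ of depth $j-1$, and put $n=n_{j-1}$.

If $j\notin J$, move to a child whose potential is at least $\Psi(c)$. One exists because $\Psi(c)$ is the average over the children.

If $j\in J$, choose $t$ with $d_{S_t}(c)\ge1/(2\kappa)$. Let $Z\in\mathcal P_{a_{j,t}}$ be the cell that Lemma 5.3(b) gives for $S_t$. The difference $d_{T_s}(c,Z)-d_{T_s}(c)$ is at least:

- $-2/n$ for $s<t$, by (3) and Lemma 5.3(a);
- $1/(2\kappa)-1/n$ for $s=t$;
- $-1$ for $s>t$.

Consequently,
$$\operatorname*{avg}_{x\in Z}\Psi(cx)-\Psi(c)\ \ge\ \frac{w_t}{2\kappa}-\frac{w_t}{4\kappa}-\frac1n\ \ge\ 2\varepsilon-\frac1n\ \ge\ \varepsilon .$$
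Move to a child that gains at least $\varepsilon$.

Over the whole walk, $\Psi$ increases by at least $|J|\varepsilon\ge1$. This contradicts $0\le\Psi\le1/2$. ∎

### 5.3 The Main Buyer and the Proof of Theorem 5.1

A *cover* of $S$ is a family of sets $C_1,\dots,C_s$, each residual or a singleton, whose union contains $S$. Its *cost* is $\sum_t\ln(1+|C_t|)$. Let $v_2(S)$ be the smaller of $K$ and the least cost of a cover of $S$. This valuation is monotone. It is subadditive because covers can be concatenated.

**Welfare.** We show that $v_2(\mathcal I)=K$. Suppose a cover of $\mathcal I$ costs less than $K=\frac\kappa2\ln m$. Fewer than $\kappa$ of its sets have size at least $\sqrt m$, and these sets are residual. By Lemma 5.4 and (2), they miss at least $\frac12\lfloor m^{3/4}\rfloor$ goods.

Each nonempty set costs at least $\ln2$, so the cover has fewer than $2K$ nonempty sets. Its small sets therefore contain fewer than $2K\sqrt m$ goods in total. For large $m$ this is too few, a contradiction.

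**Revenue.** Every cover of $S$ costs at least $\ln(1+\sum_t|C_t|)\ge\ln(1+|S|)$. Since $K\ge\ln(1+m)$, it follows that
$$v_2(S)=\ln(1+|S|)\qquad\text{for every residual }S.$$

Fix any pricing, and suppose the first arrival is a blocker, who buys $T$. The main buyer's purchase $S$ avoids $T$ and satisfies $p(S)\le v_2(S)\le K$. So $S$ and all its subsets are residual. She does not gain by dropping a good, so every $i\in S$ has
$$p_i\le\ln(1+|S|)-\ln|S|\le1/|S|.$$
She therefore pays at most $1$.

For (a), let one blocker precede the main buyer. The revenue is at most $2/H+1\le2$.

For (b), use $H$ blockers, who together pay at most $2$. The main buyer comes first with probability $1/(H+1)$, and then pays at most $K\le H$. Otherwise she pays at most $1$. The expected revenue is at most $4$. ∎

## 6 Conclusion and Open Questions

For subadditive buyers with known valuations, static item pricing loses a worst-case factor of $\log M\cdot(\log\log\log M)^{1-o(1)}$ against optimal welfare. Interference between buyers thus adds an unbounded but extremely slowly growing factor to the single-buyer loss.

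Three questions remain:

1. Can the gap of $O(\log\log\log\log M)$ between our bounds be closed?
2. Can the pricing of Theorem 4.4(a) be found efficiently when all $N!$ orders are possible?
3. Does $O(\log M)$ become attainable if the seller chooses the arrival order? Our lower bound needs a blocker to arrive first, so it does not rule this out.

## Appendix A Proof of Lemma 5.2

Put $D=2n^{10}$, $Q=n^5$ and $\delta=n^{-2}$.

**The digraph.** Take the complete ordered $D$-ary tree with depths $0,\dots,\kappa$. It has $\nu\le2D^\kappa\le n^{11\kappa}$ vertices. A *label* is a colouring of this tree from a palette of $\nu$ colours in which the root's colour appears nowhere else. There are at most $\nu^\nu$ labels.

Put $b\to a$ if the restriction of $b$ to depths $0,\dots,\kappa-1$ equals the colouring that $a$ gives to the subtree of some child of the root.

For property 1, consider a walk $a_t\to\dots\to a_1\to a_0$ with $1\le t\le\kappa$. By induction on $s$, the restriction of $a_s$ to depths $0,\dots,\kappa-s$ appears in $a_0$ as a subtree rooted at depth $s$. So the root colour of $a_t$ appears at depth $t$ in $a_0$, and $a_t\ne a_0$.

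For property 2, place the restrictions of the labels in $E$ under the root, and colour any remaining subtrees arbitrarily. This uses at most $\nu-1$ colours. Give the root an unused colour.

**The partitions.** Choose the partitions $\mathcal P_a$ into $Q$ equal cells independently and uniformly at random. We use Hoeffding's inequality [15]: the mean of $s$ values in $[0,1]$, sampled without replacement, exceeds its expectation by more than $\eta$ with probability at most $e^{-2s\eta^2}$.

Apply it with $s=|\Omega|/Q$ and $\eta=\delta^2/(2Q)$. Two given cells $Z,Z'$ of different labels violate
$$\frac{|Z\cap Z'|}{|\Omega|}\le\frac{1+\delta^2/2}{Q^2} \tag{4}$$
with probability at most $\exp(-|\Omega|/(2n^{23}))\le\exp(-n^{23\kappa}/2)$. The number of such pairs is at most $(Q\nu^\nu)^2\le\exp(2\nu^2)\le\exp(2n^{22\kappa})$. Since $n\ge5$, some choice of partitions satisfies (4) for all pairs. Fix such a choice.

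For property 3, suppose that $Z_1,\dots,Z_s$ are cells of distinct labels, and that the average of $f$ on each is more than $\delta$ below its average on $\Omega$. Let
$$h=\frac1s\sum_{t=1}^s(Q\mathbf 1_{Z_t}-1).$$
Under the uniform measure on $\Omega$ we have $\mathbb E[fh]<-\delta$. Since $0\le f\le1$, the Cauchy–Schwarz inequality gives $\mathbb Eh^2>\delta^2$.

On the other hand, expanding the square and using (4) gives $\mathbb Eh^2\le Q/s+\delta^2/2$. Hence $s<2Q/\delta^2=2n^9$. ∎
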